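# Critical Adaptation Rates for Regular Families of MCMC Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly adaptation must diminish in adaptive MCMC when no simultaneous drift condition is available. We consider compact $d$-parameter families of ergodic kernels in which the parameter enters smoothly through the law of the driving noise. We assume deterministic bounds $\delta_n$ on the parameter changes, and a mild non-singularity condition. If each kernel is geometrically ergodic, then $\delta_n=o(n^{-3/5})$ ensures convergence, and an example shows that $\delta_n=O(n^{-3/5})$ does not. We also find the critical exponent for stretched-exponential convergence. If no convergence rate is assumed, then $\sum_n\sqrt n\,\delta_n<\infty$ suffices for $d\le2$. For $d\ge3$, every schedule permitting infinitely many adaptations fails for some family. The counter-examples are random-scan mixtures of non-reversible kernels.

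## 1. Introduction.

An adaptive MCMC algorithm, such as that of Haario et al. (2001), uses its own output to choose among kernels $P_\gamma$ with a common stationary distribution $\pi$. This feedback can destroy convergence even when every $P_\gamma$ is ergodic.

Roberts and Rosenthal (2007) showed that convergence is preserved if the adaptation diminishes and the convergence times of the kernels in use are bounded in probability. The second condition, now called Containment, is hard to check. They deduced it from a drift condition shared by all the kernels (their Theorem 18), and noted that it is unnecessary if adaptation eventually stops (their Proposition 3). Their Example 22 combines two kernels with no common drift function into a transient algorithm, using adaptation which does not diminish.

Much subsequent work also relies on a common drift function. See Atchadé and Fort (2010), Saksman and Vihola (2010), Bai et al. (2011), Fort et al. (2011), and Brown and Rosenthal (2024). Another approach, taken by Craiu et al. (2015), confines the adaptation to a fixed part of the state space. In particular, Chimisov et al. (2018) let the drift function vary with $\gamma$, but adapt only on a set where all the drift functions are bounded. On the negative side, Łatuszyński et al. (2013) found a transient Gibbs sampler whose selection probabilities converge, though slowly, to those of an ergodic sampler.

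Here we determine how far a *rate* of adaptation can replace the common drift function. We work with the regular $d$-parameter families and non-singular algorithms defined in Section 2. These include random-scan samplers and Gaussian random-walk Metropolis algorithms, with parameters in a compact set. Suppose the parameter moves by at most $\delta_n$ at time $n$, and let $\beta(n)$ be the $\pi$-averaged distance to stationarity after $n$ steps, maximised over the kernels. We prove the following.

- Suppose $\beta(n)=O(e^{-cn^b})$ with $0<b\le1$, and let $a=(9-3b)/(6+4b)$. Then $\delta_n=o(n^{-a})$ ensures convergence (Section 4), and $\delta_n=O(n^{-a})$ does not (Section 5). For geometrically ergodic kernels, $a=3/5$.
- If $\beta(n)=o(n^{1-d/2})$, which is automatic for $d\le2$, then $\sum_n\sqrt n\,\delta_n<\infty$ ensures convergence (Section 6).
- If $d\ge3$, then every schedule with infinitely many $\delta_n>0$ fails for some family. This remains so if we require $\beta(n)=O(n^{-s})$ for any given $s<d/2-1$ (Section 7).

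Thus the selection probabilities of any three kernels can be adapted forever, provided the changes are small enough. With four kernels, finite adaptation is the only schedule that is always safe. Both counter-examples come from one construction (Section 3). Section 8 discusses the scope of the results.

## 2. Preliminaries.

Let $\pi$ be a probability distribution on a standard Borel space $\mathcal X$, and let $\mathcal Y\subseteq\mathbf R^d$ be compact and convex with non-empty interior. Throughout, each kernel $P_\gamma$, $\gamma\in\mathcal Y$, preserves $\pi$ and satisfies $\|P_\gamma^n(x,\cdot)-\pi\|\to0$ for all $x$, where $\|\cdot\|$ is total variation distance. Set
$$\beta(n)=\sup_{\gamma\in\mathcal Y}\int\|P_\gamma^n(x,\cdot)-\pi\|\,\pi(dx).$$
We write $\mathbf P_{\gamma,\mu}$ and $\mathbf E_{\gamma,\mu}$ for the non-adaptive chain $P_\gamma$ started from $\mu$. The letter $C$ denotes finite constants which may change from line to line.

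Call the family *regular* if $P_\gamma(x,\cdot)$ is the law of $\Phi(x,\xi)$, where $\Phi$ does not depend on $\gamma$, and the noise $\xi$ has a positive density $q_\gamma$ which is twice continuously differentiable in $\gamma$ and satisfies
$$|\nabla\log q_\gamma|+\|\nabla^2\log q_\gamma\|\le B\quad(\gamma\in\mathcal Y),\qquad \int e^{\eta B}\sup_\gamma q_\gamma<\infty$$
for some function $B(\xi)$ and some $\eta>0$. There are two standard examples.

- *Mixtures of $d+1$ kernels.* Here $P_\gamma=(1-\sum_i\gamma_i)K_0+\sum_{i=1}^d\gamma_iK_i$, each $K_i$ preserves $\pi$, and $\mathcal Y$ lies in the open simplex. The noise is the selected index together with a uniform variable.
- *Random-walk Metropolis.* Here the increment is $N(0,\gamma)$, and $\mathcal Y$ consists of positive-definite matrices. The noise is the increment together with a uniform variable.

In a regular family the score $\nabla\log q_\gamma$ has mean zero and bounded variance under $q_\gamma$. By Taylor's theorem,
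$$\log(q_\theta/q_\gamma)\ \ge\ (\theta-\gamma)\cdot\nabla\log q_\gamma-\tfrac12B\,|\theta-\gamma|^2. \tag{1}$$

An *adaptive algorithm* is a process $(X_n,\Gamma_n,\xi_n)$ adapted to a filtration $\{\mathcal G_n\}$, such that $X_{n+1}=\Phi(X_n,\xi_{n+1})$ and $\xi_{n+1}$ has density $q_{\Gamma_n}$ given $\mathcal G_n$. It has *schedule* $\{\delta_n\}$, a deterministic sequence, if
$$|\Gamma_n-\Gamma_{n-1}|\le\delta_n,\qquad n\ge1.$$
It *converges* if $\|\mathcal L(X_n)-\pi\|\to0$.

Call the algorithm *non-singular* if the mass of the $\pi$-singular part of $\mathcal L(X_n)$ tends to zero. This is necessary for convergence. For each $x$ the measures $P_\gamma(x,\cdot)$ are equivalent, so absolute continuity with respect to $\pi$ is preserved at each step. Non-singularity therefore holds whenever $\mathcal L(X_0)\ll\pi$. For random-walk Metropolis it holds from every point of positive target density, since the first accepted move has an absolutely continuous law.

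We shall compare adaptive and non-adaptive chains through their likelihood ratio.

**Lemma 1.** *For $m\le k<n$ let $\theta_k\in\mathcal Y$ be $\mathcal G_k$-measurable, with $\sum_k|\theta_k-\Gamma_k|^2\le D$ for a constant $D$. Let*
$$\Lambda=\prod_{k=m}^{n-1}\frac{q_{\theta_k}(\xi_{k+1})}{q_{\Gamma_k}(\xi_{k+1})},\qquad \mathbf Q(A)=\mathbf E[\Lambda\mathbf 1_A\mid\mathcal G_m].$$
*Then for $A\in\mathcal G_n$ and $R\ge2$:*

*(a) $|\mathbf P(A\mid\mathcal G_m)-\mathbf Q(A)|\le C\sqrt D$;*

*(b) $\mathbf P(A\mid\mathcal G_m)\le e^R\,\mathbf Q(A)+CD/R$.*

**Proof.** Conditionally on $\mathcal G_m$ we have $\mathbf E\Lambda=1$, and $\mathbf E[-\log\Lambda]\le CD$ by (1). Pinsker's inequality gives (a). The variable $\Lambda-1-\log\Lambda$ is non-negative, and is at least $R/2$ when $\Lambda<e^{-R}$. Hence $\mathbf P[\Lambda<e^{-R}\mid\mathcal G_m]\le CD/R$, which gives (b). ∎

If all the $\theta_k$ are $\mathcal G_m$-measurable, then under $\mathbf Q$ the process is an ordinary Markov chain with kernels $P_{\theta_k}$. In particular, (a) shows that $\|P_\gamma^n(x,\cdot)-\pi\|$ is continuous in $\gamma$. It is also non-increasing in $n$, so Dini's theorem gives
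$$\Delta_n(x):=\sup_\gamma\|P_\gamma^n(x,\cdot)-\pi\|\to0\quad\text{for all }x,\qquad\text{and hence }\beta(n)\to0. \tag{2}$$

## 3. Running Example.

Our counter-examples are mixtures on a countable space which we call a *tower*. It consists of a ground state $o$ and floors $k=k_0,k_0+1,\ldots$. Floor $k$ is specified by:

- a length $L_k$ and a finite abelian group $G_k$;
- shifts $g_k(s,i)\in G_k$, for $0\le s<L_k$ and $0\le i\le d$;
- non-empty entrance and exit sets $I_k,W_k\subseteq G_k$;
- a transfer kernel carrying the uniform law on $W_k$ to the uniform law on $I_{k+1}$.

Its states are the triples $(k,s,y)$ with $0\le s\le L_k$ and $y\in G_k$. For $s<L_k$, the kernel $K_i$ moves from $(k,s,y)$ to $(k,s+1,y+g_k(s,i))$. All other moves are the same for every $i$. From $(k,L_k,y)$ the chain falls to $o$ if $y\notin W_k$. Otherwise it moves to $(k+1,0,y')$, with $y'$ drawn from the transfer kernel.

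Define $F_{k_0}=1$ and
$$F_{k+1}\,\frac{|I_{k+1}|}{|G_{k+1}|}=F_k\,\frac{|W_k|}{|G_k|}, \tag{3}$$
and give each state $z$ on floor $k$ the weight $\omega(z)=F_k/|G_k|$. The weight $\omega(o)$ is chosen below. From $o$, the chain moves with probability $\omega(z)/\omega(o)$ to each $z=(k,0,y)$ for which $k=k_0$ or $y\notin I_k$. Otherwise it stays at $o$.

Let $H=\inf\{n\ge0:X_n=o\}$. Its law from any given state does not depend on $\omega(o)$.

**Lemma 2.** *Let $\psi$ increase to infinity, with $\psi(0)=1$ and $\psi(s+t)\le\psi(s)\psi(t)$. Suppose that*
$$\sup_\gamma\sum_{z\ne o}\omega(z)\,\mathbf E_{\gamma,z}\psi(H)<\infty, \tag{4}$$
*and let $\omega(o)$ be twice this supremum. Then each $K_i$ preserves $\pi\propto\omega$, each $P_\gamma$ is ergodic, and $\beta(n)\le3/\psi(n)$.*

**Proof.** Since $\psi\ge1$, the total weight is finite and the moves from $o$ are well defined. Shifts preserve the uniform law, so by (3) each $z\ne o$ receives exactly the weight $\omega(z)$ under $K_i$. Total weight is conserved, so the same holds at $o$.

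For the bound on $\beta$ we use the alternating coupling of Pitman (1974). Run two independent stationary copies of $P_\gamma$. Let $Z_0$ be the time until the first copy is at $o$, let $Z_1\ge0$ be the further time until the second is at $o$, and continue alternately. As soon as $Z_i=0$ for some $i\ge1$, both copies are at $o$. Call this time $T$.

Reveal each copy only up to the end of its latest turn. At the start of a turn, the relevant copy then has conditional law $\pi$, or $P_\gamma^t(o,\cdot)$ for some $t$. By stationarity each of these laws is at most $\pi(\cdot)/\pi(o)$. So the conditional mean of $\psi(Z_i)\mathbf 1(Z_i>0)$ is at most $1/2$, and
$$\mathbf E\psi(T)\le\tfrac32\sum_{j\ge0}2^{-j}=3.$$
The coupling inequality gives $\beta(n)\le3/\psi(n)$. Finally, $\|P_\gamma^n(z,\cdot)-\pi\|\le\beta(n)/\pi(z)\to0$. ∎

Say that an algorithm on a tower *escapes* if it climbs through every floor without falling. It then leaves each finite set forever. So an escape probability of at least $1-\epsilon$ implies
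$$\liminf_{n\to\infty}\|\mathcal L(X_n)-\pi\|\ge1-\epsilon.$$
Every algorithm on a tower is non-singular, since every state has positive mass.

## 4. Rapidly Converging Case.

For $0<b\le1$, define
$$a(b)=\frac{9-3b}{6+4b}.$$
This decreases from $3/2$ to $3/5$ as $b$ increases from $0$ to $1$.

**Theorem 3.** *Consider a regular family with $\beta(n)=O(e^{-cn^b})$, where $c>0$ and $0<b\le1$. Then every non-singular adaptive algorithm with schedule $\delta_n=o(n^{-a(b)})$ converges.*

**Proof.** Write $a=a(b)$ and $\kappa=3b/(3+2b)$, so that
$$\kappa=1-2a/3,\qquad \kappa\,(3/b-1)=2a,\qquad \kappa<b. \tag{5}$$
Say that $\mathcal D(n,R,\epsilon)$ holds if
$$\mathbf P[X_n\in A]\le e^R\pi(A)+\epsilon\quad\text{for all }A.$$
We first establish this with $R$ of order $n^\kappa$, and then halve $R$ repeatedly.

For $0<h\le1$, let $\mathcal Y(h)$ be a maximal $h$-separated subset of $\mathcal Y$. It has at most $Ch^{-d}$ points, and every point of $\mathcal Y$ is within $h$ of it. Fix $\epsilon>0$.

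*Step 1: an initial bound.* Let $p=1/\kappa$, $t_i=\lceil i^p\rceil$ and $h_i=i^{-(p-1)/2}$. By (5), $pa=3(p-1)/2$. So during the block $[t_i,t_{i+1}]$ the parameter moves by at most $Ci^{p-1-pa}=Ch_i$.

By non-singularity, we can choose $m=t_{i_0}$, a set $S$ and a constant $M_0$ such that
$$\mathbf P[X_m\notin S]\le\epsilon,\qquad \mathbf P[X_m\in S\cap A]\le M_0\,\pi(A)\quad\text{for all }A.$$
Apply Lemma 1 on $[m,n)$, taking $\theta_k$, for $t_i\le k<t_{i+1}$, to be the point of $\mathcal Y(h_i)$ nearest to $\Gamma_{t_i}$. There are at most $n^\kappa$ blocks, and each contributes at most $Ci^{p-1}h_i^2=C$ to $D$. Thus we may take $D=Cn^\kappa$.

Given its value on one block, $\theta$ has at most $C$ possible values on the next. Hence $(\theta_k)$ is one of at most $|\mathcal Y(h_{i_0})|\,e^{Cn^\kappa}$ deterministic sequences, and $\Lambda$ is at most the sum of their likelihood ratios. Each deterministic sequence of kernels preserves $\pi$. Therefore
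$$\mathbf E[\Lambda;\ X_m\in S,\ X_n\in A]\le|\mathcal Y(h_{i_0})|\,e^{Cn^\kappa}M_0\,\pi(A).$$
Now use Lemma 1(b) with $R=Cn^\kappa/\epsilon$. We obtain a constant $M$, depending on $\epsilon$, such that
$$\mathcal D(n,Mn^\kappa,2\epsilon)\ \text{ holds for all large }n. \tag{6}$$

*Step 2: halving.* Choose $M_1\ge1$ so large that $t=t(R)=\lceil(M_1R)^{1/b}\rceil$ satisfies $|\mathcal Y(1/t)|\,\beta(t)\le e^{-4R}$ for all $R\ge4$. By Markov's inequality, the set
$$E=\{x:\ \|P_\theta^t(x,\cdot)-\pi\|>e^{-2R}\text{ for some }\theta\in\mathcal Y(1/t)\}$$
has $\pi(E)\le e^{-2R}$.

Suppose that $\mathcal D(m,R,\epsilon')$ holds for some $m$, and that $\delta_n\le\delta$ for $n>m$. Then $\mathbf P[X_m\in E]\le e^{-R}+\epsilon'$. Apply Lemma 1 on $[m,m+t)$, with every $\theta_k$ equal to the point of $\mathcal Y(1/t)$ nearest to $\Gamma_m$. We may take
$$D=t\,(1/t+t\delta)^2\le C\,(R^{-1}+\delta^2R^{3/b}).$$
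Part (b), with $R/2$ in place of $R$, gives
$$\mathbf P[X_{m+t}\in A]\le\epsilon'+e^{-R}+e^{R/2}\big(\pi(A)+e^{-2R}\big)+CD/R.$$
Consequently
$$\mathcal D\big(m+t,\ R/2,\ \epsilon'+CR^{-1}+C\delta^2R^{3/b-1}\big)\ \text{ holds.} \tag{7}$$
Using part (a) instead gives
$$\|\mathcal L(X_{m+t})-\pi\|\le\epsilon'+C\,(R^{-1}+\delta^2R^{3/b})^{1/2}. \tag{8}$$

*Step 3: iteration.* Fix $j_0\ge2$. For a large time $N$, let $J$ be minimal with $2^J\ge MN^\kappa$, and let $m=N-\sum_{j=j_0}^Jt(2^j)$. The sum is $O(N^{\kappa/b})=o(N)$, so we may take $\delta=o(N^{-a})$. By (6), $\mathcal D(m,2^J,2\epsilon)$ holds.

Apply (7) with $R=2^J,\ldots,2^{j_0+1}$ in turn, and then (8) with $R=2^{j_0}$. By (5),
$$\sum_{j\le J}\delta^2\,2^{j(3/b-1)}=O\big(\delta^2N^{\kappa(3/b-1)}\big)=o(1).$$
Hence $\limsup_N\|\mathcal L(X_N)-\pi\|\le2\epsilon+C2^{-j_0/2}$. Let $j_0\to\infty$ and then $\epsilon\to0$. ∎

In the geometric case, no uniformity in $\gamma$ need be assumed.

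**Corollary 4.** *Consider a regular family in which each $P_\gamma$ is geometrically ergodic. Then every non-singular adaptive algorithm with schedule $\delta_n=o(n^{-3/5})$ converges.*

**Proof.** Fix $\gamma$. By Roberts and Rosenthal (1997, Proposition 2.1), there are $V\ge1$ with $\pi(V)<\infty$, and $\rho<1$, such that
$$|P_\gamma^nf-\pi(f)|\le C\rho^nV\quad\text{whenever }|f|\le V.$$
The set $\{V<\infty\}$ is absorbing for $P_\gamma$, and hence for every $P_\theta$. Regard the kernels as operators on functions on this set, with norm $\sup|f|/\sqrt V$. The Cauchy–Schwarz inequality shows that $P_\gamma^n-\pi$ has norm at most $C\rho^{n/2}$. It also shows, for $|f|\le\sqrt V$, that
$$|P_\theta f-P_\gamma f|^2\le (P_\gamma V)\int\big(e^{|\theta-\gamma|B}-1\big)^2q_\gamma .$$
Here $P_\gamma V\le CV$, and the integral tends to zero as $\theta\to\gamma$. So $P_\theta\to P_\gamma$ in operator norm.

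Thus for some $m$, the operator $P_\theta^m-\pi$ has norm at most $1/2$ for all $\theta$ near $\gamma$. Its $k$th power is $P_\theta^{mk}-\pi$, so
$$\int\|P_\theta^{mk}(x,\cdot)-\pi\|\,\pi(dx)\le2^{-k}\pi(\sqrt V)$$
for those $\theta$. By compactness $\beta(n)$ decays geometrically, and Theorem 3 applies with $b=1$. ∎

**Remark.** Corollary 4 covers stochastic approximation in $\mathcal Y$ with bounded increments and gains such as $1/n$ or $n^{-2/3}$. Adaptation may take place anywhere in $\mathcal X$, and $\Gamma_n$ need not converge.

## 5. A Matching Lower Bound.

We now show that the $o$ in Theorem 3 cannot be replaced by $O$, even for mixtures of two kernels.

**Theorem 5.** *Let $0<b\le1$ and $\epsilon>0$. There is a tower with two kernels and $\mathcal Y=[1/4,3/4]$ such that $\beta(n)\le3e^{-cn^b}$ for some $c>0$, but an adaptive algorithm with schedule $\delta_n=O(n^{-a(b)})$ escapes with probability at least $1-\epsilon$.*

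Each floor has two tests. The first asks the chain to turn some randomly set *dials* to near zero. This requires feedback, and it makes the stationary mass of high floors very small. The second uses a *gauge* to detect whether the parameter is changing. It ensures that a non-adaptive chain falls quickly even when started high up.

**Proof.** *The tower.* Let
$$n_k=\lceil k^{1/2}\rceil,\qquad m_k=\lceil80\,k^{(3-b)/(4b)}\rceil,\qquad T_k=2n_km_k^2,\qquad w_k=n_k^2m_k.$$
Then $m_k\ge80$, $m_k\ge40n_k$, and $T_k=O(k^{3/(2b)})$. Take $L_k=3T_k$ and
$$G_k=(\mathbf Z_{20m_k})^{n_k}\times\mathbf Z_{6w_k}.$$
The first $n_k$ coordinates are the dials, and the last is the gauge.

Divide the first $T_k$ steps into $n_k$ stretches of length $2m_k^2$. During the $j$th stretch, $K_i$ adds $i\in\{0,1\}$ to dial $j$. During the next $T_k$ steps $K_i$ adds $i$ to the gauge, and during the last $T_k$ steps it subtracts $i$ from the gauge.

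Let $I_k$ be the set where the gauge lies in $[0,w_k)$. Let $W_k$ be the set where the gauge lies in $[2w_k,5w_k)$ and at least half the dials are within $2m_k$ of zero. The transfer kernel draws a fresh uniform point of $I_{k+1}$.

*The non-adaptive chains.* A uniform dial is within $2m_k$ of zero with probability at most $1/4$. By Hoeffding's inequality and (3), $F_{k+1}\le3e^{-n_k/8}F_k$. Hence
$$F_k=O\big(e^{-k^{3/2}/20}\big). \tag{9}$$

For fixed $\gamma$, the net change in the gauge across floor $k$ is a sum of $2T_k$ independent terms, each with range $1$, and it has mean zero. To pass from $I_k$ to $W_k$, this change must exceed $w_k$ in absolute value. By Hoeffding's inequality, that has probability at most
$$2e^{-w_k^2/T_k}=2e^{-n_k^3/2}\le p_k:=2e^{-k^{3/2}/2}.$$

Let $\psi(n)=e^{cn^b}$ and $\psi_k=\psi(L_k+1)\le e^{Cck^{3/2}}$. For $c$ small and $k_0$ large, $p_k\psi_{k+1}\le1/2$ for all $k\ge k_0$. Start from any $z$ on floor $k$. The chain reaches floor $j>k$ before falling with probability at most $p_{k+1}\cdots p_{j-1}$. If it falls from floor $j$, then $\psi(H)\le\psi_k\cdots\psi_j$. Summing over $j\ge k$ gives
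$$\mathbf E_{\gamma,z}\psi(H)\le3\psi_k\psi_{k+1}.$$
By (9), $\sum_kF_k(L_k+1)\psi_k\psi_{k+1}<\infty$ for small $c$. So (4) holds, and Lemma 2 gives the bound on $\beta$.

*The adaptive algorithm.* On a stretch of even length $\ell$, a *push of size $v$* uses the parameter
$$\tfrac12+4v\ell^{-2}\min(s,\ell-s)\qquad\text{at step }s=0,\ldots,\ell-1.$$
The expected number of uses of $K_1$ is then $\ell/2+v$. The parameter rises by $2v/\ell$ and returns to $1/2$, in steps of size $4v/\ell^2$.

Start at $(k_0,0,y)$ for some $y\in I_{k_0}$. On entering floor $k$, read the dials $y_1,\ldots,y_{n_k}$. On the $j$th stretch, apply the push of size $v\in[0,20m_k)$ for which $y_j+m_k^2+v\equiv0\pmod{20m_k}$. On the $T_k$ steps which add to the gauge, apply a push of size $3w_k$. At all other times, and forever after a fall, use the parameter $1/2$.

These pushes raise the parameter by at most $\max(20/m_k,\,3n_k/m_k)\le1/4$, so it stays in $\mathcal Y$. Their steps have size at most
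$$20\,m_k^{-3}\le k^{-3(3-b)/(4b)}=\big(k^{1+3/(2b)}\big)^{-a(b)}.$$
They occur at times $n\le\sum_{j\le k}(L_j+1)\le Ck^{1+3/(2b)}$. So the algorithm has schedule $Cn^{-a(b)}$.

Condition on the history up to entry to floor $k$. The final dial readings are then independent. By Chebyshev's inequality, each is further than $2m_k$ from zero with probability at most $1/8$. So more than half of them miss with probability at most $e^{-n_k/8}$. The net change in the gauge is within $w_k$ of $3w_k$, except with probability at most $p_k$, and in that case the gauge ends in $[2w_k,5w_k)$.

The probability of ever falling is therefore at most $\sum_{k\ge k_0}(e^{-n_k/8}+p_k)$, which is below $\epsilon$ for large $k_0$. ∎

**Remark.** For $b=1$ the example satisfies $\|P_\gamma^n(x,\cdot)-\pi\|\le M(x)\rho^n$, with $M(x)=3/\pi(x)$ and $\rho<1$ both independent of $\gamma$. So the simultaneous drift condition in Theorem 18 of Roberts and Rosenthal (2007) cannot be replaced by a simultaneous geometric convergence bound.

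## 6. Slowly Converging Case.

Letting $b\to0$ in Theorem 5 shows that, without a convergence rate, no condition $\delta_n=O(n^{-a})$ with $a<3/2$ can suffice. Beyond $3/2$, the number of parameters becomes decisive.

**Theorem 6.** *Consider a regular family with $\beta(n)=o(n^{1-d/2})$. Then every non-singular adaptive algorithm whose schedule satisfies $\sum_n\sqrt n\,\delta_n<\infty$ converges. If $d\le2$, the condition on $\beta$ always holds.*

The last assertion follows from (2). For the rest of this section assume $\sum_n\sqrt n\,\delta_n<\infty$, and let $r_n=\sum_{j>n}\delta_j$. Then $\Gamma_n$ has a limit $\Gamma_\infty$, and
$$\sum_{n\ge0}r_n^2=\sum_{i,j}\delta_i\delta_j\min(i,j)\le\Big(\sum_j\sqrt j\,\delta_j\Big)^2,\qquad \sum_j2^{j/2}r_{2^j}\le C\sum_n\sqrt n\,\delta_n. \tag{10}$$
The difficulty is that $\Gamma_\infty$ depends on the whole path. Our first lemma bounds the cost of this dependence over $N$ steps by a factor $N^{d/2}$.

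**Lemma 7.** *For all $m\ge0$, $N\ge1$ and $R>0$, and every set $A$ of noise sequences of length $N$, possibly depending on $X_m$,*
$$\mathbf P[(\xi_{m+1},\ldots,\xi_{m+N})\in A\mid\mathcal G_m]\le\frac CR+Ce^RN^{d/2}\int_{\mathcal Y}q_\gamma^{\otimes N}(A)\,d\gamma.$$

**Proof.** Shifting time does not increase $\sum_n\sqrt n\,\delta_n$, so take $m=0$ and condition on $\mathcal G_0$. Let
$$\Lambda(\gamma)=\prod_{k=1}^N\frac{q_\gamma(\xi_k)}{q_{\Gamma_{k-1}}(\xi_k)},\qquad U_j=\sum_{k=1}^j\nabla\log q_{\Gamma_{k-1}}(\xi_k).$$
Then $U_j$ is a martingale with $\mathbf E|U_j|\le C\sqrt j$. Apply (1) to each factor of $\Lambda(\gamma)$. By summation by parts, the linear terms add up to
$$(\gamma-\Gamma_N)\cdot U_N+\sum_{j=1}^N(\Gamma_j-\Gamma_{j-1})\cdot U_j.$$
So for all $\gamma\in\mathcal Y$ within $N^{-1/2}$ of $\Gamma_N$ we have $\log\Lambda(\gamma)\ge-Z$, where
$$Z=N^{-1/2}|U_N|+\sum_{j=1}^N\delta_j|U_j|+\sum_{k=1}^N(N^{-1}+r_{k-1}^2)B(\xi_k).$$
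By (10), $\mathbf EZ\le C$, so $\mathbf P[Z>R]\le C/R$. Since $\mathcal Y$ is convex with non-empty interior, these $\gamma$ fill a volume of at least $N^{-d/2}/C$. Hence
$$\mathbf 1(Z\le R)\le Ce^RN^{d/2}\int_{\mathcal Y}\Lambda(\gamma)\,d\gamma.$$
Multiply by the indicator of $A$ and take expectations. ∎

Next we need a form of the splitting of Nummelin (1978) which does not depend on $\gamma$. Adjoin to each noise variable an independent uniform variable, which the algorithm ignores.

**Lemma 8.** *There are $\ell\ge1$, $c>0$, a probability measure $\nu$, and a set $S$ with $\pi(S)>0$ and $\sup_S\Delta_n\to0$, together with a rule declaring certain times $n\ge\ell$ to be renewals, with the following properties. The rule is a fixed function of $(X_{n-\ell},\xi_{n-\ell+1},\ldots,\xi_n)$, a renewal at $n$ requires $X_{n-\ell}\in S$, and for all $x$ and $\gamma$,*
$$c\,\mathbf 1_S(x)\,\nu(\cdot)\le\mathbf P_{\gamma,x}[\text{renewal at }\ell,\ X_\ell\in\cdot\,]\le c^{-1}\nu(\cdot). \tag{11}$$

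**Proof.** Fix $\gamma_0$. By Meyn and Tweedie (1993, Theorem 5.2.2), there are $j\ge1$, a set $S_0$ and a measure $\nu_0$ such that $\pi(S_0)>0$, $\nu_0(S_0)>0$, and $P_{\gamma_0}^j(x,\cdot)\ge\nu_0$ for $x\in S_0$.

Let $Q$ be the part of $P_{\gamma_0}^j$ on which all $j$ noise variables satisfy $B(\xi)\le M$. Its missing mass $\zeta$ does not depend on $x$, and tends to zero as $M\to\infty$. Write $Q(x,dy)\wedge\nu_0(dy)=f(x,y)\,\nu_0(dy)$, with $0\le f\le1$. For $x\in S_0$ we have $\int(1-f(x,y))\,\nu_0(dy)\le\zeta$. Since $f(x,y)f(y,z)\ge f(y,z)-(1-f(x,y))$, it follows that
$$Q^2(x,dz)\ge\nu_1(dz):=\Big[\int_{S_0}f(y,z)\,\nu_0(dy)-\zeta\Big]^+\nu_0(dz),\qquad x\in S_0.$$
The mass of $\nu_1$ is at least $\nu_0(S_0)\nu_0(\mathcal X)-2\zeta$. Fix $M$ so that this is positive, let $\nu$ be $\nu_1$ normalised, and let $\ell=2j$. By (2) and Egorov's theorem, there is $S\subseteq S_0$ with $\pi(S)>0$ and $\sup_S\Delta_n\to0$.

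Declare a renewal at $n$ if $X_{n-\ell}\in S$, the last $\ell$ noise variables satisfy $B\le M$, and the extra uniform variable at time $n$ is at most $\frac{d\nu_1}{dQ^2(X_{n-\ell},\cdot)}(X_n)$. For $\gamma=\gamma_0$, the middle term of (11) equals $\mathbf 1_S(x)\nu_1$. On $\{B\le M\}$ the ratios $q_\gamma/q_{\gamma_0}$ are uniformly bounded away from $0$ and $\infty$, so (11) holds for all $\gamma$. ∎

**Proof of Theorem 6.** Let $\tau$ be the first renewal time, and let $v(N)=\sup_\gamma\mathbf P_{\gamma,\pi}[\tau>N]$.

*Step 1: renewals of the non-adaptive chains.* If $\tau>3N$, there is no renewal in $[\ell,N]$ or in $[2N+\ell,3N]$. Conditioning at time $N$ gives
$$v(3N)\le v(N)^2+\beta(N).$$
Also $v$ is non-increasing, and $v(\ell)\le1-c\pi(S)<1$. Hence $v(N)\to0$. If $s=d/2-1$ is positive, then $u(N)=N^sv(N)$ satisfies $u(3N)\le3^sv(N)u(N)+o(1)$, so $u\to0$ along the powers of $3$. Thus for every $d$,
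$$v(N)=o(N^{1-d/2}). \tag{12}$$

We next count last renewals, as in the formula of Kac (1947). Fix $t\ge0$ and $M\ge N+\ell+t$. For $\ell\le n<\ell+N$, let $E_n$ be the event that there is a renewal at $n$ and none in $[n+t+\ell,M]$. At most $t+\ell$ of these events can occur together. By (11),
$$\mathbf P_{\gamma,\pi}(E_n)\ge c\,\pi(S)\,\mathbf P_{\gamma,\nu P_\gamma^t}[\tau>M-n-t].$$
Taking $t=0$ and $M=N+\ell$, summing over $n$, and letting $N\to\infty$, we obtain
$$\sup_\gamma\sum_{n\ge1}\mathbf P_{\gamma,\nu}[\tau>n]<\infty. \tag{13}$$
If instead $M=2N+\ell+t$, then each $E_n$ excludes renewals from $[M-N+\ell,M]$. The latter event has probability at most $v(N)$. So by (12), for each fixed $t$,
$$\sup_\gamma\mathbf P_{\gamma,\nu P_\gamma^t}[\tau>2N]\le\frac{(t+\ell)\,v(N)}{c\,\pi(S)\,N}=o(N^{-d/2}). \tag{14}$$

*Step 2: the adaptive chain renews infinitely often.* Let
$$g_N(x)=N^{d/2}\int_{\mathcal Y}\mathbf P_{\gamma,x}[\tau>2N]\,d\gamma,\qquad \mathcal N=\{x:\liminf_Ng_N(x)>0\}.$$
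Let $P_*$ be the sub-Markov kernel with noise density $\inf_\gamma q_\gamma>0$. Then $\nu P_*^t\le\nu P_\gamma^t$ for all $\gamma$, so (14) and Fatou's lemma give $\nu P_*^t(\mathcal N)=0$. The measure $\nu P_*^t$ is equivalent to $\nu P_{\gamma_0}^t$, which converges to $\pi$. Hence $\pi(\mathcal N)=0$.

On the event $\{X_m\notin\mathcal N\}$, apply Lemma 7 over $2N$ steps. Let $N\to\infty$ along a subsequence on which $g_N(X_m)\to0$, and then let $R\to\infty$. This shows that on that event there is almost surely a renewal after time $m$. By non-singularity, $\mathbf P[X_m\in\mathcal N]\to0$. So there are almost surely infinitely many renewals.

*Step 3: long gaps eventually cease.* For $N=2^j\ge\ell$, let $A_N$ be the event that some renewal $n\in[2N,4N)$ is followed by none in $[n+\ell,n+N]$. This event is determined by $X_N$ and the next $4N$ noise variables. Let $\phi(x,\gamma)$ be its probability when $P_\gamma$ is run from $X_N=x$. By (11),
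$$\phi(x,\gamma)\le2Nc^{-1}\,\mathbf P_{\gamma,\nu}[\tau>N].$$
Lemma 1(a) gives both $\mathbf P(A_N\mid\mathcal G_N)\le\phi(X_N,\Gamma_N)+C\sqrt N\,r_N$ and $|\phi(x,\gamma)-\phi(x,\theta)|\le C\sqrt N\,|\gamma-\theta|$. Since $|\Gamma_N-\Gamma_\infty|\le r_N$, we have almost surely
$$\mathbf P(A_N\mid\mathcal G_N)\le2Nc^{-1}\,\mathbf P_{\Gamma_\infty,\nu}[\tau>N]+C\sqrt N\,r_N.$$
By (10) and (13), the sum of the right side over $N=2^j$ is bounded by a constant. Taking expectations and using the Borel–Cantelli lemma, only finitely many $A_N$ occur.

*Step 4: convergence.* By Step 3, every sufficiently late renewal $n$ is followed by another by time $3n/2$. With Step 2, this shows that almost surely $[n/3,n/2]$ contains a renewal for all large $n$. So the first visit $\sigma_n$ to $S$ at or after time $n/4$ satisfies $\mathbf P[\sigma_n>n/2]\to0$.

On each event $\{\sigma_n=m\}$ with $m\le n/2$, apply Lemma 1(a) with $\theta_k=\Gamma_m$. This gives
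$$\|\mathcal L(X_n)-\pi\|\le\mathbf P[\sigma_n>n/2]+C\sqrt n\,r_{\lfloor n/4\rfloor}+\sup_S\Delta_{\lfloor n/2\rfloor},$$
and all three terms tend to zero. ∎

## 7. Relation to Finite Adaptation.

For $d\ge3$ the exponent $d/2-1$ in Theorem 6 cannot be lowered, however small and however rare the adaptations are.

**Theorem 9.** *Let $d\ge3$, $0<s<d/2-1$ and $\epsilon>0$. Let $\{\delta_n\}$ be any non-negative sequence with infinitely many positive terms. Then there is a tower with $d+1$ kernels such that $\beta(n)\le3(1+n)^{-s}$, but an adaptive algorithm with schedule $\{\delta_n\}$ escapes with probability at least $1-\epsilon$.*

Here each floor has a single $d$-dimensional dial, and turning it to zero fixes some further digits of the parameter. The state displays the dials of floors far above. The algorithm can therefore set these digits long before they are needed, at times when the schedule still permits it.

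**Proof.** *The tower.* Let $\mathcal Y$ be a closed cube in the open simplex, with centre $\gamma_*$. Let $t_1<t_2<\cdots$ be the times $n$ with $\delta_n>0$. Put
$$L_k=4^{k^2},\qquad M_k=2^{k^2+3k},\qquad h_k=M_k/L_k,\qquad w_k=2h_{k+1}L_k=2^{k^2+k+3}.$$
For $k\ge2$ we have $h_{k+1}\le h_k/2$. Choose $k_0\ge3$ so large that
$$\gamma_*+[0,2h_{k_0}]^d\subseteq\mathcal Y,\qquad 2\sqrt d\,h_{k_0}\le\delta_{t_1},\qquad w_{k_0}\ge t_1,\qquad d\,4^{-k_0}\le\epsilon.$$
Let $T_k=\sum_{j=k_0}^k(L_j+1)$. Choose integers $k_0\le J_1<J_2<\cdots$ with
$$T_{J_i}\ge t_{i+1},\qquad 2\sqrt d\,h_{J_i+1}\le\delta_{t_{i+1}}, \tag{15}$$
and let $J(k)=\max\big(\{k\}\cup\{J_i:t_i<T_k\}\big)$, which is non-decreasing in $k$.

Take $G_k=\prod_{j=k}^{J(k)}(\mathbf Z_{M_j})^d$, and call the factor with index $j$ dial $j$. On floor $k$, the kernel $K_i$ adds the $i$th unit vector to dial $k$, while $K_0$ adds nothing. Let $I_k=G_k$, and let $W_k$ be the set where each coordinate of dial $k$ is within $3w_k$ of zero. The transfer kernel discards dial $k$, keeps the others, and appends independent uniform dials up to index $J(k+1)$.

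*The non-adaptive chains.* By (3),
$$F_{k+1}/F_k\le(7w_k/M_k)^d=(56\cdot4^{-k})^d,$$
so $F_k\le2^{-dk^2+O(k)}$. Start $P_\gamma$ at any step of floor $k$, with uniform dials. Conditionally on not having fallen, the dials remain uniform. So the chain reaches floor $j\ge k$ with probability $F_j/F_k$. If it falls from floor $j$, then $H\le T_j\le2^{2j^2+1}$.

With $\psi(n)=(1+n)^s$, the sum in (4) is therefore at most
$$\sum_jF_j\,T_j\,\psi(T_j)\le\sum_j2^{(2+2s-d)j^2+O(j)}<\infty.$$
Lemma 2 gives the bound on $\beta$.

*The adaptive algorithm.* Start at any state $(k_0,0,y)$. Until it falls, the chain is on floor $k$ at the times $T_{k-1}\le n<T_k$. Let $y_j$ be the reading of dial $j$ when it first appears. This reading does not change before floor $j$.

Set $\theta_{k_0-1}=\gamma_*$. For $j\ge k_0$, let $\theta_j$ be the unique point of $\theta_{j-1}+[0,h_j)^d$ such that
$$y_j+L_j\theta_j\in M_j\mathbf Z^d.$$
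Then $\theta_j$ is determined by $y_{k_0},\ldots,y_j$, and
$$\theta_j\in\theta_k+[0,2h_{k+1}]^d,\qquad j\ge k\ge k_0-1. \tag{16}$$
In particular $\theta_j\in\mathcal Y$.

Use $\Gamma_n=\gamma_*$ for $n<t_1$, and $\Gamma_n=\theta_{J_i}$ for $t_i\le n<t_{i+1}$. Stop adapting after a fall. The definition of $J(k)$ ensures that dial $J_i$ has appeared by time $t_i$, so this rule uses only the past. By (15), (16) and the choice of $k_0$, it has schedule $\{\delta_n\}$.

Suppose the chain is on floor $k$ at a time $n\in[t_i,t_{i+1})$. Then $k\le J_i$ by (15). So by (16), each coordinate of $\Gamma_n-\theta_k$ lies in $[0,2h_{k+1}]$. The final reading of dial $k$ is
$$(y_k+L_k\theta_k)+\sum_n(\Gamma_n-\theta_k)+Z_k\pmod{M_k},$$
where the sum is over the $L_k$ steps along the floor, and $Z_k$ is a sum of martingale differences.

The first term vanishes modulo $M_k$. Each coordinate of the second is at most $2h_{k+1}L_k+t_1\le2w_k$ in absolute value. Given the history up to entry to the floor, each coordinate of $Z_k$ has mean zero and variance at most $L_k$. By Chebyshev's inequality, the chain falls from floor $k$ with probability at most $dL_k/w_k^2=d\,4^{-k-3}$. The sum over $k\ge k_0$ is less than $\epsilon$. ∎

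Call a schedule *safe for $m$ kernels* if every non-singular algorithm with that schedule converges, for every mixture family of $m$ kernels as in Section 2.

**Corollary 10.** *(a) For two or three kernels, every schedule with $\sum_n\sqrt n\,\delta_n<\infty$ is safe. For each $a<3/2$, some schedule with $\delta_n=O(n^{-a})$ is not safe.*

*(b) For four or more kernels, a schedule is safe if and only if $\delta_n=0$ for all large $n$.*

**Proof.** The first claim in (a) is Theorem 6. The second is Theorem 5 with $b$ small, where for three kernels we set $K_2=K_0$ and $\mathcal Y=[1/4,3/4]\times[1/16,1/8]$. In (b), necessity is Theorem 9. For sufficiency, condition on the state and parameter at a time after which no adaptation occurs, and use bounded convergence, as in Proposition 3 of Roberts and Rosenthal (2007). ∎

## 8. Discussion.

The positive results rest on one observation. A deterministic sequence of kernels preserves $\pi$, so feedback can move the chain away from $\pi$ only by selecting among sequences which the noise can distinguish. Up to time $n$, a schedule of order $n^{-a}$ with $3/5\le a<3/2$ allows $\exp(O(n^{1-2a/3}))$ such sequences. A much faster schedule allows only $O(n^{d/2})$. Stationarity alone makes an excursion of length $n$ have probability $o(1/n)$, which explains the change between $d=2$ and $d=3$.

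These counts have analogues elsewhere. The factor $n^{d/2}$ is the usual cost of mixing over a $d$-parameter model (Clarke and Barron, 1990). Treating a slowly moving parameter as constant on blocks is standard in non-stationary optimisation (e.g. Besbes et al., 2015). The limit $\Gamma_\infty$ in Theorem 9 resembles an exceptional time in the sense of Benjamini et al. (2003): each fixed parameter gives recurrence, but one chosen according to the path need not.

Our thresholds are sharp over the class of all regular families. The towers are non-reversible and were designed to fail, and we do not claim sharpness within narrower classes of samplers. We have also not settled the boundary cases of Theorem 6, where $\delta_n$ is of order $n^{-3/2}$, or where $d\ge3$ and $\beta(n)$ is of order $n^{1-d/2}$. Finally, we require a compact parameter set and deterministic bounds on the parameter changes. So on an unbounded space, our results apply to the Adaptive Metropolis algorithm only if its updates are truncated.
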